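\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{df}{Definition}
\newenvironment{definition}{\begin{df}\rm}{\end{df}}
\newtheorem{ex}{Example}
\newenvironment{example}{\begin{ex}\rm}{\end{ex}}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sto}{\rightsquigarrow}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\title{On the determination of a Banach space by its sponges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In this paper we show that the sponges of a Banach space, which replace neighborhoods in the variational description of the Dini-Hadamard subdifferential, are the neighborhoods of a topology, and that two separable Banach spaces which are homeomorphic in this topology, even only locally, are linearly isomorphic. On the way we prove that in infinite dimensions every bijection preserving sponges is locally quasisymmetric on a dense open set, although it may be discontinuous, or Lipschitz on no ball. As an application, two separable Banach spaces are isomorphic if and only if some bijection between them preserves the Dini-Hadamard stationary points of all functions.

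\section{Introduction}

In this paper we ask how much of a Banach space can be recovered from its \textit{sponges}. These sets go back to Treiman \cite{Treiman}. Bo\c{t} and Nechita \cite{BN} systematically put them in the place of neighborhoods, in order to describe the \textit{Dini-Hadamard $\varepsilon$-subdifferential} and the \textit{directionally approximately starshaped functions}, and to define \textit{spongious gap-continuity} and \textit{spongiously local $\varepsilon$-blunt minimizers}. It is natural to ask which changes of variables respect sponges. As far as ordinary neighborhoods are concerned, all separable infinite dimensional Banach spaces look alike, since they are homeomorphic by the theorem of Kadec \cite{Kadec}. Is this still so for sponges? The corresponding problem for the weak topology and for the topology of compact convergence is studied in \cite{Banakh}, but we know of no earlier work on the present one.

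The answer is the opposite of Kadec's theorem. We prove (Theorem \ref{main}) that \textit{if a bijection between two separable Banach spaces preserves sponges in both directions, then the spaces are linearly isomorphic}. No continuity in norm, no metric estimate and no geometric property of the spaces is assumed. For comparison, a separable Banach space is not determined by its uniform structure \cite{Ribe}. Nor does the Lipschitz structure determine a Banach space. Nonseparable examples were given in \cite{AL} and separable ones have recently been obtained in \cite{OpenAI}, even with distortion arbitrarily close to one \cite{Tanaka}. The classical positive results (see \cite{HM, BL}) differentiate a bi-Lipschitz map. They require an assumption such as the Radon-Nikod\'ym property, and the derivative is in general only an embedding.

Our starting point carries no information on distances at all, so the first task is to produce some. We show (Theorem \ref{qs}) that in infinite dimensions a bijection preserving sponges is automatically \textit{quasisymmetric}, in the sense of \cite{TV}, near every point of a dense open set. Blowing it up at a generic point gives a global quasisymmetric map whose increments along a fixed direction have a compactness property. A measure of noncompactness then shows that this map is bi-Lipschitz, and the same compactness property provides a derivative which is onto. For nonseparable spaces we obtain that they have the same separable subspaces, which settles the case of Hilbert spaces. We leave open whether they are always isomorphic.

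Section 2 introduces the sponge topology and collects the tools based on compactness, Baire category and separable reduction. Section 3 contains the theorem on quasisymmetry, two examples showing its limits, and the main result. It ends with the application to blunt minimizers and Dini-Hadamard stationary points.

\section{Preliminaries}

Let $X$ and $Y$ be nonzero real Banach spaces. Topological terms used without qualification refer to the norm topology, and a \textit{ball} is an open ball $B(x,r)$. We write $S_X$ for the unit sphere, $d(x,M)$ for the distance from $x$ to a set $M$, and $[z]:=z/\|z\|$ for the \textit{direction} of $z\neq0$. For nonzero $z,w$ one has
\begin{equation}\label{angle}
\|[z]-[w]\|\leq \frac{2\|z-w\|}{\|w\|}.
\end{equation}
To a nonempty set $A\subseteq S_X$ and $\delta>0$ we associate the open set
$$C(A,\delta):=\{z\in X:\ 0<\|z\|<\delta,\ d([z],A)<\delta\}.$$

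\begin{definition} (cf. \cite{Treiman})
One calls $S\subseteq X$ a \emph{sponge around} $x\in X$ when every $h\neq0$ admits $\lambda,\delta>0$ with $x+[0,\lambda]\cdot B(h,\delta)\subseteq S$.
\end{definition}

We write $x_n\sto x$ if $x_n\neq x$ for all $n$, $x_n\to x$, and the set of directions $[x_n-x]$ is relatively compact. Note that $x+z_n\sto x$ whenever $A$ is compact and $z_n\in C(A,1/n)$. The first part of the next lemma is the known link between sponges and directional convergence (see \cite{Penot}). The second uses the idea of an example of Penot reported in \cite[Example 4]{BN}.

\begin{lemma}\label{seq}
Let $x\in X$.

(i) A set $S$ is a sponge around $x$ if and only if $x\in S$ and every sequence $x_n\sto x$ is eventually in $S$. In this case, for every nonempty compact $A\subseteq S_X$ there is $\delta>0$ with $x+C(A,\delta)\subseteq S$.

(ii) If a sequence $(x_n)$ in $X\setminus\{x\}$ is eventually in every sponge around $x$, then $x_n\sto x$.
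\end{lemma}

\begin{proof}
(i) Let $S$ be a sponge around $x$ and $x_n\sto x$. If infinitely many $x_n$ lie outside $S$, then along a subsequence of these $[x_n-x]$ converges to some $h\in S_X$. This subsequence is eventually in each set $x+[0,\lambda]\cdot B(h,\delta)$, a contradiction. Conversely, if $x\in S$ and the definition fails for $h$, there are $t_n\in(0,1/n]$ and $h_n\to h$ with $x+t_nh_n\notin S$, and $x+t_nh_n\sto x$. The last assertion follows by considering sequences $z_n\in C(A,1/n)$.

(ii) Balls centered at $x$ are sponges around $x$, so $x_n\to x$. If the directions are not relatively compact, there is a subsequence $(x_{n_k})$ whose directions have mutual distances bounded away from zero. A sequence $y_j\sto x$ can take only finitely many of the values $x_{n_k}$, each of them only finitely often. By (i), $X\setminus\{x_{n_k}:k\geq1\}$ is a sponge around $x$, contrary to the assumption.
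\end{proof}

\begin{definition}
A set $U\subseteq X$ is \emph{spongiously open} if it is a sponge around each of its points. These sets form a topology, which we call the \emph{sponge topology} of $X$.
\end{definition}

The sponge topology is finer than the norm topology. By Lemma \ref{seq}(i) with $A=S_X$, the two coincide when $X$ is finite dimensional.

\begin{proposition}\label{top}
The neighborhoods of $x$ in the sponge topology are exactly the sponges around $x$.
\end{proposition}

\begin{proof}
Every such neighborhood is clearly a sponge around $x$. Conversely, let $S$ be a sponge around $x$. Since the sets $x+(0,\lambda]\cdot B(h,\delta)$ are open, $\{x\}\cup\inte S$ is a sponge around $x$. It is also a sponge around each point of $\inte S$, hence it is spongiously open.
\end{proof}

\begin{definition}
A \emph{sponge homeomorphism} is a bijection $\Phi:U\to V$ between nonempty spongiously open sets $U\subseteq X$ and $V\subseteq Y$ which is a homeomorphism for the sponge topologies.
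\end{definition}

By Proposition \ref{top}, this means that $S\subseteq U$ is a sponge around $x$ if and only if $\Phi(S)$ is a sponge around $\Phi(x)$. By Lemma \ref{seq}, it is also equivalent to
\begin{equation}\label{equiv}
x_n\sto x\ \Leftrightarrow\ \Phi(x_n)\sto\Phi(x)\qquad(x_n,x\in U).
\end{equation}
Linear isomorphisms are obviously sponge homeomorphisms. In the rest of this section $\Phi:U\to V$ is a given sponge homeomorphism. Everything we prove applies to $\Phi^{-1}$ as well.

\begin{remark}\label{balls}
A spongiously open set is contained in the closure of its interior. In particular, if $G\subseteq U$ is nonempty and open, then $\Phi(G)$ contains a ball.
\end{remark}

\begin{lemma}\label{reduction}
(i) Let $E\neq\{0\}$ and $F$ be closed subspaces of $X$ and $Y$, respectively, and let $D$ be a dense subset of $E$. If $\Phi(U\cap D)\subseteq F$, then $\Phi(U\cap E)\subseteq F$. Consequently, $X$ and $Y$ have the same density character.

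(ii) Let a countable set $W(x)\subseteq X$ be given for every $x\in X$. Any two separable subspaces of $X$ and $Y$ are contained in closed separable subspaces $E$ and $F$, respectively, such that $\Phi$ restricts to a sponge homeomorphism from $U\cap E\subseteq E$ onto $V\cap F\subseteq F$, and $\{x\in E:W(x)\subseteq E\}$ is dense in $E$.
\end{lemma}

\begin{proof}
(i) For $x\in U\cap E$ fix $u\in S_E$ and take $x_n\in D\cap(x+C(\{u\},1/n))$. Then $x_n\sto x$, so $x_n\in U$ for large $n$ and $\Phi(x)=\lim\Phi(x_n)\in F$. For $E=X$ this shows that the closed linear span of $\Phi(U\cap D)$ contains $V$, hence a ball, and so equals $Y$. The claim on densities follows by symmetry.

(ii) Start with countable sets $D_0\subseteq X$ and $D_0'\subseteq Y$, each containing a nonzero vector, whose closures contain the given subspaces and such that $D_0\cap U\neq\emptyset$. Let $D_{n+1}$ be the rational span of $D_n\cup\Phi^{-1}(V\cap D_n')\cup\bigcup_{x\in D_n}W(x)$, and let $D'_{n+1}$ be the rational span of $D_n'\cup\Phi(U\cap D_n)$. Put $E:=\cl\bigcup_nD_n$ and $F:=\cl\bigcup_nD_n'$. By (i), applied to $\Phi$ and $\Phi^{-1}$, we have $\Phi(U\cap E)=V\cap F$. These two sets are spongiously open in $E$ and $F$, and the restriction inherits \eqref{equiv}.
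\end{proof}

The next lemma expresses the continuity of $\Phi$ at one point in terms of directions.

\begin{lemma}\label{cluster}
For every $x\in U$ and every nonempty compact $A\subseteq S_X$ there is a nonempty compact $K\subseteq S_Y$ with the following property: for each $\varepsilon>0$ there is $\delta>0$ such that $x+C(A,\delta)\subseteq U$ and
$$\Phi(x+C(A,\delta))\subseteq\Phi(x)+C(K,\varepsilon).$$
\end{lemma}

\begin{proof}
For large $n$ we have $x+C(A,1/n)\subseteq U$. For these $n$ put
$$K_n:=\cl\{[\Phi(x+z)-\Phi(x)]:\ z\in C(A,1/n)\},\qquad K:=\bigcap_nK_n.$$
Every choice of $z_n\in C(A,1/n)$ gives $\Phi(x+z_n)\sto\Phi(x)$. Hence the supremum of $\|\Phi(x+z)-\Phi(x)\|$ over $C(A,1/n)$ tends to zero, and every sequence $w_n\in K_n$ is relatively compact. Its cluster points lie in $K$, because the sets $K_n$ are closed and decreasing. It follows that $K$ is nonempty and compact and that $\sup_{w\in K_n}d(w,K)\to0$.
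\end{proof}

We shall make such inclusions uniform in $x$ by a category argument, for which norm continuity of $\Phi$ is not needed. Let us say that $R\subseteq X\times Y$ \emph{controls} $\Phi$ at $a\in U$ if $(b-a,\Phi(b)-\Phi(a))\in R$ for all $b\in U$.

\begin{lemma}\label{baire}
Let $\mathcal R$ be a countable family of closed subsets of $X\times Y$ such that at every point of $U$ some member of $\mathcal R$ controls $\Phi$. Then every nonempty open set $G\subseteq U$ contains a ball at all points of which one and the same member of $\mathcal R$ controls $\Phi$.
\end{lemma}

\begin{proof}
By Baire's theorem there is $R\in\mathcal R$ such that the points at which $R$ controls $\Phi$ are dense in some ball $G_1\subseteq G$. Let $a\in G_1$ and $u\in S_X$. Choose such points $a_n\in a+C(\{u\},1/n)$. Then $a_n\sto a$, and so $\Phi(a_n)\to\Phi(a)$. For each $b\in U$ we may therefore pass to the limit in $(b-a_n,\Phi(b)-\Phi(a_n))\in R$.
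\end{proof}

\begin{lemma}\label{chain}
Let $X$ and $Y$ be separable, $u\in S_X$, $F_0:=\{u\}$ and $\varepsilon>0$. Every nonempty open set $G\subseteq U$ contains a ball $G_0$ for which there are nonempty finite sets $F_1,F_3\subseteq S_Y$, $F_2\subseteq S_X$ and numbers $\delta_0,\dots,\delta_3\in(0,\varepsilon]$ such that, for all distinct $a,b\in G_0$,
\begin{align}
d([b-a],F_0)\leq2\delta_0\ &\Rightarrow\ d([\Phi(b)-\Phi(a)],F_1)\leq\delta_1,\label{c1}\\
d([\Phi(b)-\Phi(a)],F_1)\leq2\delta_1\ &\Rightarrow\ d([b-a],F_2)\leq\delta_2,\label{c2}\\
d([b-a],F_2)\leq2\delta_2\ &\Rightarrow\ d([\Phi(b)-\Phi(a)],F_3)\leq\delta_3.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Fix countable dense subsets of $S_X$ and $S_Y$, and let $x\in U$. Starting from $K_0:=\{u\}$, apply Lemma \ref{cluster} to $\Phi$ at $x$, then to $\Phi^{-1}$ at $\Phi(x)$, and again to $\Phi$ at $x$. This gives compact sets $K_1\subseteq S_Y$, $K_2\subseteq S_X$ and $K_3\subseteq S_Y$. Now choose rational numbers $\delta_3,\delta_2,\delta_1,\delta_0\in(0,\varepsilon]$, in this order, such that
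\begin{align*}
\Phi(x+C(K_i,4\delta_i))&\subseteq\Phi(x)+C(K_{i+1},\delta_{i+1}/2)\qquad(i=0,2),\\
\Phi^{-1}(\Phi(x)+C(K_1,4\delta_1))&\subseteq x+C(K_2,\delta_2/2).
\end{align*}
For $i=1,2,3$ take a finite subset $F_i$ of the appropriate countable dense set, at Hausdorff distance less than $\delta_i/2$ from $K_i$. Then $C(F_i,3\delta_i)\subseteq C(K_i,4\delta_i)$ and $C(K_i,\delta_i/2)\subseteq C(F_i,\delta_i)$. Thus $\Phi$ is controlled at $x$ by the set of all $(z,w)\in X\times Y$ satisfying
\begin{align*}
z\in C(F_i,3\delta_i)\ &\Rightarrow\ w\in\cl C(F_{i+1},\delta_{i+1})\qquad(i=0,2),\\
w\in C(F_1,3\delta_1)\ &\Rightarrow\ z\in\cl C(F_2,\delta_2).
\end{align*}
This set is closed, and only countably many such sets occur as $x$ varies. By Lemma \ref{baire}, one of them controls $\Phi$ at all points of a ball $G_1\subseteq G$. By Remark \ref{balls}, $\Phi(G_1)$ contains an arbitrarily small ball, whose preimage contains an arbitrarily small ball $G_0$. We may thus arrange that $G_0$ and $\Phi(G_0)$ have diameter less than $\min_i\delta_i$. The restrictions on length in the sets $C(F_i,3\delta_i)$ are then automatically fulfilled, and \eqref{c1}--\eqref{c3} follow.
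\end{proof}

\section{The rigidity of sponge homeomorphisms}

In this section we first convert the information on directions given by Lemma \ref{chain} into information on ratios of distances. We then construct a linear isomorphism, and finally return to optimization problems.

\begin{definition} (cf. \cite{TV})
Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing with $\eta(t)\to0$ as $t\downarrow0$. An injective map $\Theta:M\to Y$, where $M\subseteq X$, is \emph{$\eta$-quasisymmetric} if for all $a,b,x\in M$ and $t>0$
$$\|a-x\|\leq t\|b-x\|\ \Rightarrow\ \|\Theta(a)-\Theta(x)\|\leq\eta(t)\|\Theta(b)-\Theta(x)\|.$$
It is \emph{quasisymmetric} if this holds for some such $\eta$. For a positive integer $N$, we say that $\Theta$ has \emph{property $(Q_N)$} on $M$ if for all $a,b,x\in M$
$$N\|a-x\|\leq\|b-x\|\ \Rightarrow\ \|\Theta(a)-\Theta(x)\|\leq N\|\Theta(b)-\Theta(x)\|.$$
\end{definition}

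Quasisymmetric maps are continuous. The following lemma is a variant of the known passage from weak quasisymmetry to quasisymmetry (see \cite{Vaisala}).

\begin{lemma}\label{weak}
Let $\Phi:U\to V$ be a sponge homeomorphism with property $(Q_N)$ on a ball $G\subseteq U$. Then $G$ contains a ball $G'$ such that $\Phi(G')$ is open and both $\Phi|_{G'}$ and its inverse are quasisymmetric.
\end{lemma}

\begin{proof}
We first show that a map $\Theta$ with property $(Q_m)$ on a convex set satisfies there, for all $T>0$,
\begin{equation}\label{HT}
\|a-x\|\leq T\|b-x\|\ \Rightarrow\ \|\Theta(a)-\Theta(x)\|\leq H(T)\|\Theta(b)-\Theta(x)\|,
\end{equation}
where $H(T):=(1+m)^k$ and $k:=\lceil2mT\rceil$. Put $r:=\|b-x\|$, $x_j:=x+\frac jk(a-x)$ and
$$d_j:=\|\Theta(x_j)-\Theta(x)\|+\|\Theta(b)-\Theta(x)\|.$$
For $0\leq j<k$, some $q\in\{x,b\}$ satisfies $\|q-x_j\|\geq r/2\geq m\|x_{j+1}-x_j\|$. Hence $\|\Theta(x_{j+1})-\Theta(x_j)\|\leq m\|\Theta(q)-\Theta(x_j)\|\leq md_j$. Thus $d_{j+1}\leq(1+m)d_j$, which gives \eqref{HT}.

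Next, $\Phi^{-1}$ has property $(Q_{2N})$ on $\Phi(G)$. Indeed, let $2N\|\Phi(b)-\Phi(x)\|\leq\|\Phi(a)-\Phi(x)\|$. If $a=x$, then $b=x$. Otherwise the conclusion of $(Q_N)$ fails, and so $\|b-x\|<N\|a-x\|$.

Choose a ball $B\subseteq\Phi(G)$. Then \eqref{HT}, with $m=2N$, holds for $\Phi$ on $\Phi^{-1}(B)\subseteq G$ and for $\Phi^{-1}$ on $B$. Let $\Theta$ be either of these two maps, and let $b\neq x$. If $H(T)\|a-x\|<\|b-x\|$, then \eqref{HT} for $\Theta^{-1}$ shows that $\|\Theta(a)-\Theta(x)\|<\|\Theta(b)-\Theta(x)\|/T$. Together with \eqref{HT}, this proves that both maps are quasisymmetric. In particular, $\Phi:\Phi^{-1}(B)\to B$ is a homeomorphism, and any ball $G'\subseteq\Phi^{-1}(B)$ has the required properties.
\end{proof}

Infinite dimension enters through the next lemma. If two nearby points have images at very different distances from the image of a third point, then their difference must be close to a fixed finite dimensional subspace. But any two nearby points can be joined in two steps which stay away from that subspace.

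\begin{lemma}\label{twostep}
Let $X$ be infinite dimensional, $M\subseteq X$ and $\Theta:M\to Y$ injective. Let $F,F''\subseteq S_X$ and $F'\subseteq S_Y$ be nonempty finite sets and $\delta,\delta'\in(0,1/4]$. Suppose that for all distinct $a,b\in M$
\begin{align*}
d([b-a],F)\leq2\delta\ &\Rightarrow\ d([\Theta(b)-\Theta(a)],F')\leq\delta',\\
d([\Theta(b)-\Theta(a)],F')\leq2\delta'\ &\Rightarrow\ d([b-a],F'')\leq1/4.
\end{align*}
Let $p,x\in M$ be distinct, with $d([x-p],F)\leq\delta$ and $B:=B(x,\delta\|x-p\|/2)\subseteq M$. Then
$$\|\Theta(a)-\Theta(x)\|\leq\bigl(1+(2/\delta')^2\bigr)\|\Theta(x)-\Theta(p)\|\quad\mbox{for all }a\in B.$$
\end{lemma}

\begin{proof}
By \eqref{angle}, every $b\in B$ satisfies $d([b-p],F)\leq2\delta$, and hence $d([\Theta(b)-\Theta(p)],F')\leq\delta'$. We claim that for distinct $a,b\in B$
\begin{equation}\label{step}
d([b-a],F'')>1/4\ \Rightarrow\ \|\Theta(b)-\Theta(p)\|\leq\frac2{\delta'}\|\Theta(a)-\Theta(p)\|.
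\end{equation}
Indeed, if the inequality on the right fails, then \eqref{angle} gives $\|[\Theta(b)-\Theta(a)]-[\Theta(b)-\Theta(p)]\|<\delta'$. So $d([\Theta(b)-\Theta(a)],F')\leq2\delta'$, and therefore $d([b-a],F'')\leq1/4$.

Now let $a\in B$ with $\rho:=\|a-x\|>0$, and let $E$ be the linear span of $F''\cup\{a-x\}$. Since $E$ is a proper finite dimensional subspace, there is $e\in S_X$ with $d(e,E)=1$. The point $c:=x+\rho e$ lies in $B$ and $d([c-x],F'')\geq1$. Moreover, $\|a-c\|\leq2\rho$ and $d(a-c,E)=\rho$, so that $d([a-c],F'')\geq1/2$. Two applications of \eqref{step} yield
$$\|\Theta(a)-\Theta(p)\|\leq\frac2{\delta'}\|\Theta(c)-\Theta(p)\|\leq\Bigl(\frac2{\delta'}\Bigr)^2\|\Theta(x)-\Theta(p)\|,$$
and the triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{qs}
Let $X$ and $Y$ be infinite dimensional Banach spaces and $\Phi:U\to V$ a sponge homeomorphism. Then every nonempty open set $G\subseteq U$ contains a ball $G'$ such that $\Phi(G')$ is open and both $\Phi|_{G'}$ and its inverse are quasisymmetric.
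\end{theorem}

\begin{proof}
By Lemma \ref{weak}, it is enough to find a ball in $G$ on which $\Phi$ has property $(Q_N)$ for some $N$.

Assume first that $X$ and $Y$ are separable. Fix $u\in S_X$ and let $G_0$, $F_i$, $\delta_i$ be given by Lemma \ref{chain} for $\varepsilon=1/4$. Put $\delta:=\min_i\delta_i$ and $L:=1+(2/\delta)^2$. By Remark \ref{balls} there are balls
$$B(y_0,2\sigma)\subseteq\Phi(G_0)\quad\mbox{and}\quad B(x_0,2\rho)\subseteq\Phi^{-1}(B(y_0,\sigma)).$$
Let $a,b,x\in B(x_0,\rho)$ with $b\neq x$, and put
$$r:=\frac{\|b-x\|}{2L}<\rho,\qquad p:=x-ru,\qquad s:=\|\Phi(x)-\Phi(p)\|<2\sigma.$$
Since $B(x,\delta_0r/2)\subseteq G_0$, relations \eqref{c1} and \eqref{c2} allow us to apply Lemma \ref{twostep} to $\Phi|_{G_0}$ and the points $p,x$. This gives
\begin{equation}\label{upper}
\|a-x\|<\delta r/2\ \Rightarrow\ \|\Phi(a)-\Phi(x)\|\leq Ls.
\end{equation}
Further, $d([\Phi(x)-\Phi(p)],F_1)\leq\delta_1$ by \eqref{c1}, and $B(\Phi(x),\delta_1s/2)\subseteq\Phi(G_0)$. By \eqref{c2} and \eqref{c3}, the same lemma applies to $\Phi^{-1}|_{\Phi(G_0)}$ and the points $\Phi(p),\Phi(x)$. It shows that $\|\Phi(b)-\Phi(x)\|<\delta s/2$ would imply $\|b-x\|\leq Lr$, which is false. Hence $s\leq(2/\delta)\|\Phi(b)-\Phi(x)\|$. Combining this with \eqref{upper}, we obtain property $(Q_N)$ on $B(x_0,\rho)$ for every integer $N\geq8L/\delta$, the case $b=x$ being trivial.

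In the general case, suppose that no suitable ball exists. For $x\in X$ form a countable set $W(x)$ by selecting, for all positive integers $N,k$ with $B(x,1/k)\subseteq G$, three points of $B(x,1/k)$ which violate $(Q_N)$. Take infinite dimensional $E$ and $F$ as in Lemma \ref{reduction}(ii), with $E\cap G\neq\emptyset$. By the separable case, $\Phi$ has some property $(Q_N)$ on a ball $B\subseteq G\cap E$ of the space $E$. Choose $x\in B$ with $W(x)\subseteq E$, and then $k$ with $B(x,1/k)\subseteq G$ and $B(x,1/k)\cap E\subseteq B$. The three points selected for $N$ and $k$ lie in $B$, a contradiction.
\end{proof}

The next two examples show that in Theorem \ref{qs} one can neither dispense with the passage to a smaller set, nor replace quasisymmetry by a Lipschitz condition.

\begin{example}
Let $X$ be infinite dimensional and let $e_n\in S_X$ satisfy $\|e_n-e_m\|\geq1$ for $n\neq m$. The function $\lambda(u):=1+\sum_nn\max\{0,1-3\|u-e_n\|\}$ is locally Lipschitz on $S_X$. Put $\Phi(0):=0$ and $\Phi(x):=\lambda([x])x$ for $x\neq0$. Then $\Phi$ is a bijection of $X$, and $\Phi$ and $\Phi^{-1}$ are locally Lipschitz away from $0$. For $x\neq0$ and nonzero $v_n\to0$ we have, for large $n$,
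$$\frac{\Phi(x+v_n)-\Phi(x)}{\|v_n\|}=\lambda([x+v_n])[v_n]+\beta_nx,$$
where $(\beta_n)$ is bounded and the norm of the left-hand side stays in a compact subinterval of $(0,\infty)$. Hence \eqref{equiv} holds at $x$. It also holds at $0$, since $\Phi$ does not change directions and $\lambda\geq1$ is bounded on compact sets. So $\Phi$ is a sponge homeomorphism. It is discontinuous at $0$, because $\|\Phi(e_n/n)\|>1$.
\end{example}

\begin{example}\label{nolip}
Let $(p_k)_{k\geq1}$ be a dense sequence of distinct points of $\ell_2$, $\alpha_k:=2^{-k-1}$ and $c_k:=2^{-k}/(1+\|p_k\|)$. Put $T_k(x):=\|x-p_k\|^{-\alpha_k}(x-p_k)$, with $T_k(p_k):=0$, and
$$\Phi(x):=x+\sum_kc_kT_k(x).$$
The series converges uniformly on bounded sets, so $\Phi$ is continuous. For $v\neq0$, integration along the segment gives $T_k(x+v)-T_k(x)=\lambda_k(v-\alpha_kP_kv)$. Here $\lambda_k:=\int_0^1\|x+sv-p_k\|^{-\alpha_k}ds$, and $P_k$ is the average, weighted by this integrand, of the orthogonal projections onto the lines $\R(x+sv-p_k)$. Taking inner products with $v$, we see that every $T_k$ is monotone and that $\Lambda:=1+\sum_kc_k\lambda_k$ is finite. Moreover,
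$$\Phi(x+v)-\Phi(x)=\Lambda\Bigl(v-\sum_k\theta_kP_kv\Bigr),\qquad\theta_k:=\frac{\alpha_kc_k\lambda_k}{\Lambda}\in[0,\alpha_k].$$
Being the identity plus a continuous monotone map, $\Phi$ is a homeomorphism of $\ell_2$ onto itself by Minty's theorem \cite{Minty}.

Now let $v=v_n\to0$. If $p_k=x$, then $P_kv_n=v_n$. Otherwise $P_k$ converges in operator norm to a projection of rank one. Since $\sum_k\alpha_k=1/2$, it follows that $\Phi(x+v_n)-\Phi(x)$ is a positive multiple of a vector $\gamma_n[v_n]-q_n$ with norm in $[1/2,3/2]$, where $\gamma_n\in[1/2,1]$ and $(q_n)$ is relatively compact. So \eqref{equiv} holds and $\Phi$ is a sponge homeomorphism. By monotonicity, $\|\Phi(p_k+v)-\Phi(p_k)\|\geq c_k\|v\|^{1-\alpha_k}$. Hence $\Phi$ is Lipschitz on no ball.
\end{example}

In view of Example \ref{nolip}, we replace $\Phi$ by a limit of its rescalings. For an injective map $\Psi:X\to Y$ and $u\in S_X$ put
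$$K(\Psi,u):=\{[\Psi(a+tu)-\Psi(a)]:\ a\in X,\ t>0\}.$$

\begin{proposition}\label{blowup}
Let $X$ and $Y$ be separable and infinite dimensional, and let $D_X\subseteq S_X$ and $D_Y\subseteq S_Y$ be countable dense sets. If there is a sponge homeomorphism $\Phi:U\to V$, then there is a bijection $\Psi:X\to Y$ such that $\Psi$ and $\Psi^{-1}$ are quasisymmetric and the sets $K(\Psi,u)$, $u\in D_X$, and $K(\Psi^{-1},w)$, $w\in D_Y$, are relatively compact.
\end{proposition}

\begin{proof}
By Theorem \ref{qs} we may assume that $U$ and $V$ are open and that $\Phi$ and $\Phi^{-1}$ are $\eta$-quasisymmetric. For $u\in D_X$ and an integer $m\geq1$, let $O_{u,m}$ be the union of all balls $G\subseteq U$ for which there is a finite set $F\subseteq S_Y$ with
\begin{equation}\label{generic}
d([\Phi(b)-\Phi(a)],F)\leq1/m\quad\mbox{for all distinct }a,b\in G\mbox{ with }[b-a]=u.
\end{equation}
By \eqref{c1}, the open set $O_{u,m}$ is dense in $U$. Define $O'_{w,m}\subseteq V$, for $w\in D_Y$, in the same way using $\Phi^{-1}$. Since $\Phi$ is now a homeomorphism, Baire's theorem gives a point $x_0$ lying in all the sets $O_{u,m}$ and $\Phi^{-1}(O'_{w,m})$. After translations, $x_0=0$ and $\Phi(x_0)=0$.

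Fix $e\in S_X$ and, for large $n$, put
$$s_n:=\|\Phi(e/n)\|,\qquad\Psi_n(z):=\frac{\Phi(z/n)}{s_n}.$$
As $s_n\to0$, the domains of $\Psi_n$ and $\Psi_n^{-1}$ eventually contain any given bounded set. Both maps are $\eta$-quasisymmetric, send $0$ to $0$, and send some unit vector to a unit vector. For $\|z\|\leq R$ we thus have $\|\Psi_n(z)\|\leq\eta(R)$. Moreover, some $q\in\{0,e\}$ satisfies $\|q-z\|\geq1/2$, whence for $z'\neq z$
\begin{equation}\label{equi}
\|\Psi_n(z')-\Psi_n(z)\|\leq\eta(2\|z'-z\|)(1+\eta(R)).
\end{equation}
The same estimates hold for $\Psi_n^{-1}$.

For $u\in D_X$ and $t>0$, the sequence $(\Psi_n(tu))$ is bounded. By \eqref{generic}, for every $m$ its directions are eventually within $1/m$ of a finite set. So the sequence is relatively compact, and the same is true of $(\Psi_n^{-1}(tw))$ for $w\in D_Y$. By a diagonal argument over rational $t$, and by \eqref{equi}, along a subsequence $\Psi_n$ and $\Psi_n^{-1}$ converge pointwise to maps $\Psi:X\to Y$ and $\Psi':Y\to X$. Again by \eqref{equi}, $\Psi_n(z_n)\to\Psi(z)$ whenever $z_n\to z$, and likewise for the inverses. Hence $\Psi'=\Psi^{-1}$, and both limit maps are $\eta$-quasisymmetric.

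Finally, fix $u\in D_X$ and $m$, and take a ball $G\ni0$ and a finite set $F$ as in \eqref{generic}. For any $a\in X$ and $t>0$, the points $a/n$ and $(a+tu)/n$ eventually lie in $G$. Since $\Psi(a+tu)\neq\Psi(a)$, passing to the limit gives $d([\Psi(a+tu)-\Psi(a)],F)\leq1/m$. Thus $K(\Psi,u)$ is totally bounded. The argument for $\Psi^{-1}$ is the same.
\end{proof}

For a bounded set $M\subseteq Y$, the \emph{Hausdorff measure of noncompactness} $\chi(M)$ is the infimum of all $s>0$ such that $M$ is covered by finitely many balls of radius $s$. It is monotone, and $\chi(M+K)=\chi(M)$ for every nonempty relatively compact $K$. In infinite dimensions, an open or closed ball of radius $s$ has measure $s$, since otherwise iterating a covering would make it totally bounded.

We shall also use the theorem of Aronszajn, Christensen and Mankiewicz (see \cite[Chapter 6]{BL}) in the following form: \textit{a Lipschitz map from a separable Banach space into $\ell_2$ is G\^ateaux differentiable at some point}.

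\begin{proposition}\label{linear}
Let $X$ and $Y$ be separable and infinite dimensional, and let $\Psi:X\to Y$ have the properties stated in Proposition \ref{blowup}. Then $\Psi$ is bi-Lipschitz, and at some point it has a G\^ateaux derivative which is a linear isomorphism of $X$ onto $Y$.
\end{proposition}

\begin{proof}
Let $\Psi$ be $\eta$-quasisymmetric and $H:=\max\{1,\eta(1)\}$. Since $\Psi$ is bounded on bounded sets, $\omega(r):=\chi(\Psi(B(0,r)))$ is a finite nondecreasing function of $r>0$.

Let $a=tu$ with $t>0$ and $u\in D_X$. The set $K:=\{\Psi(z+a)-\Psi(z):z\in B(0,r)\}$ is bounded and its directions lie in $K(\Psi,u)$, so it is relatively compact. From
$$\Psi(B(a,r))\subseteq\Psi(B(0,r))+K\quad\mbox{and}\quad\Psi(B(0,r))\subseteq\Psi(B(a,r))-K$$
we get $\chi(\Psi(B(a,r)))=\omega(r)$. Let $\|b-a\|=r$ and $s:=\|\Psi(b)-\Psi(a)\|$. By quasisymmetry, $\|\Psi(z)-\Psi(a)\|\leq Hs$ for $z\in B(a,r)$, and $\|\Psi(z)-\Psi(a)\|\geq s/H$ for $z\notin B(a,r)$. As $\Psi$ is onto,
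$$B(\Psi(a),s/H)\subseteq\Psi(B(a,r))\subseteq\cl B(\Psi(a),Hs).$$
Thus $0<s/H\leq\omega(r)\leq Hs$. The points $a$ under consideration are dense in $X$. Moving $a$ and $b$ simultaneously and using the continuity of $\Psi$, we obtain
\begin{equation}\label{omega}
\frac1H\,\omega(\|b-a\|)\leq\|\Psi(b)-\Psi(a)\|\leq H\omega(\|b-a\|)\quad\mbox{for all distinct }a,b\in X.
\end{equation}

We now subdivide segments in both spaces, in the manner of Corson and Klee \cite{CK}. Let $0<r\leq R=\|b-a\|$. Dividing the segment from $a$ to $b$ into $\lceil R/r\rceil\leq2R/r$ equal parts and using \eqref{omega}, we get
$$\frac{\omega(R)}R\leq2H^2\,\frac{\omega(r)}r.$$
Next divide the segment from $\Psi(a)$ to $\Psi(b)$ into $k:=\lfloor H^2\omega(R)/\omega(r)\rfloor+1\leq2H^2\omega(R)/\omega(r)$ equal parts. Each has length less than $\omega(r)/H$. By \eqref{omega} and the monotonicity of $\omega$, the preimages of its endpoints are at distance less than $r$. Hence $R\leq kr$, and so
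$$\frac{\omega(r)}r\leq2H^2\,\frac{\omega(R)}R.$$
Taking $r=1$ or $R=1$ in these two estimates, we see that $\omega(t)/t$ lies between $\omega(1)/(2H^2)$ and $2H^2\omega(1)$ for all $t>0$. By \eqref{omega}, $\Psi$ is bi-Lipschitz.

For $v\in X$ consider the set of difference quotients
$$\Delta(v):=\Bigl\{\frac{\Psi(a+tv)-\Psi(a)}t:\ a\in X,\ t>0\Bigr\}.$$
If $v$ is a positive multiple of some $u\in D_X$, then $\Delta(v)$ is bounded with directions in $K(\Psi,u)$, hence relatively compact. Such $v$ are dense, and $\Delta(v)$ is Lipschitz in $v$ for the Hausdorff distance. So $\Delta(v)$ is relatively compact for every $v\in X$. The same holds for the difference quotients of $\Psi^{-1}$.

As $Y$ is separable, there is an injective bounded linear operator $J:Y\to\ell_2$. Let $a$ be a point at which $J\circ\Psi$ has a G\^ateaux derivative $A$. For $v\in X$, every cluster point $y$ of $(\Psi(a+tv)-\Psi(a))/t$ as $t\downarrow0$ satisfies $Jy=Av$. By relative compactness and the injectivity of $J$, the limit
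$$Tv:=\lim_{t\downarrow0}\frac{\Psi(a+tv)-\Psi(a)}t$$
exists, and $T$ is linear because $JT=A$. Since $\Psi$ is bi-Lipschitz, $T$ is bounded and bounded from below. To see that it is onto, let $w\in Y$ and choose $t_n\downarrow0$ such that $v_n:=(\Psi^{-1}(\Psi(a)+t_nw)-a)/t_n$ converges to some $v\in X$. Using once more that $\Psi$ is Lipschitz, we get
$$Tv=\lim_n\frac{\Psi(a+t_nv_n)-\Psi(a)}{t_n}=w,$$
as required.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ and $Y$ be Banach spaces, with $X$ separable. Then the following statements are equivalent:

(i) $X$ and $Y$ are linearly isomorphic;

(ii) $X$ and $Y$ are homeomorphic in their sponge topologies;

(iii) there is a sponge homeomorphism between some nonempty spongiously open sets $U\subseteq X$ and $V\subseteq Y$.
\end{theorem}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs a proof. By Lemma \ref{reduction}(i), $Y$ is separable. If both spaces are infinite dimensional, apply Propositions \ref{blowup} and \ref{linear}. Suppose that one of them, say $X$, is finite dimensional, and take a closed ball of positive radius in $U$. Its image contains a ball, and it is compact in the sponge topology, hence in norm. So $Y$ is finite dimensional, too. Then $U$ and $V$ are open and homeomorphic in the usual sense, and $\dim X=\dim Y$ by Brouwer's invariance of domain.
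\end{proof}

In particular, the sponge topologies of $c_0$, $C[0,1]$ and $\ell_p$, $1\leq p<\infty$, are pairwise nonhomeomorphic. Without separability we have the following result.

\begin{corollary}\label{nonsep}
Let $X$ and $Y$ be arbitrary Banach spaces satisfying (iii) of Theorem \ref{main}. Then they have the same density character and, up to isomorphism, the same closed separable subspaces. In particular, if $X$ is reflexive or an Asplund space, then so is $Y$, and if $X$ is a Hilbert space, then $Y$ is isomorphic to $X$.
\end{corollary}

\begin{proof}
The first assertion follows from Lemma \ref{reduction}, since the subspaces $E$ and $F$ in its part (ii) are isomorphic by Theorem \ref{main}. Reflexivity, the Asplund property, type $2$ and cotype $2$ are isomorphic invariants, and each holds in a space exactly when it holds in all its closed separable subspaces. A space of type $2$ and cotype $2$ is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwapien}. Finally, nonseparable Hilbert spaces of equal density character are isomorphic, and the separable case is covered by Theorem \ref{main}.
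\end{proof}

\begin{remark}
We do not know whether Theorem \ref{main} holds for all nonseparable spaces. Theorem \ref{qs} does, but the point chosen in Proposition \ref{blowup} can be made generic for only countably many directions. Compactness conditions on difference quotients, like the one used at the end of the proof of Proposition \ref{linear}, are familiar from Thibault's compactly Lipschitzian maps \cite{Thibault}. Here both the compactness and the Lipschitz property are derived from a topological assumption.
\end{remark}

We close with the consequences for optimization. Let $f:X\to\R$ and $\overline x\in X$. The \emph{Dini-Hadamard subdifferential} $\partial^-f(\overline x)$ consists of all $x^*\in X^*$ with
$$\langle x^*,h\rangle\leq\liminf_{u\to h,\ t\downarrow0}\frac{f(\overline x+tu)-f(\overline x)}t\quad\mbox{for all }h\in X.$$
Following \cite{BN}, $\overline x$ is a \emph{spongiously local $\varepsilon$-blunt minimizer} of $f$ if $f(x)\geq f(\overline x)-\varepsilon\|x-\overline x\|$ on some sponge around $\overline x$. The function $f$ is \emph{calm} at $\overline x$ if this inequality holds for some $\varepsilon\geq0$ on a ball centered at $\overline x$. By \cite[Proposition 13]{BN}, one has $0\in\partial^-f(\overline x)$ if and only if $f$ is calm at $\overline x$ and $\overline x$ is a spongiously local $\varepsilon$-blunt minimizer of $f$ for every $\varepsilon>0$.

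\begin{theorem}\label{opt}
Let $X$ and $Y$ be Banach spaces, with $X$ separable. Each of the following conditions holds if and only if $X$ and $Y$ are linearly isomorphic.

(a) There is a bijection $\Phi:X\to Y$ such that, for all $f:Y\to\R$ and $\overline x\in X$, the point $\overline x$ is a spongiously local $\varepsilon$-blunt minimizer of $f\circ\Phi$ for every $\varepsilon>0$ if and only if $\Phi(\overline x)$ is one of $f$ for every $\varepsilon>0$.

(b) There is a bijection $\Phi:X\to Y$ such that, for all $f:Y\to\R$ and $\overline x\in X$,
$$0\in\partial^-(f\circ\Phi)(\overline x)\ \Leftrightarrow\ 0\in\partial^-f(\Phi(\overline x)).$$
\end{theorem}

\begin{proof}
A linear isomorphism has both properties. For the converse, note that both conditions are symmetric in $\Phi$ and $\Phi^{-1}$. By Theorem \ref{main}, it is therefore enough to show that $\Phi^{-1}(S)$ is a sponge around $\overline x$ whenever $S$ is a sponge around $\overline y:=\Phi(\overline x)$. We use the test functions of \cite[Examples 3 and 5]{BN}.

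(a) Let $f:=0$ on $S$ and $f:=-1$ elsewhere. By assumption there is a sponge $S'$ around $\overline x$ on which $f(\Phi(x))\geq-\|x-\overline x\|$. Then $S'\cap B(\overline x,1)\subseteq\Phi^{-1}(S)$.

(b) We first claim that there are $c,\rho>0$ with $\|\Phi(x)-\overline y\|\geq c\|x-\overline x\|$ on $B(\overline x,\rho)$. Otherwise there are $x_n\to\overline x$, $x_n\neq\overline x$, with $\|\Phi(x_n)-\overline y\|/\|x_n-\overline x\|\to0$. Put
$$g(x_n):=-\bigl(\|\Phi(x_n)-\overline y\|\,\|x_n-\overline x\|\bigr)^{1/2}$$
and $g:=0$ elsewhere. Then $g(x)=o(\|x-\overline x\|)$, so $0\in\partial^-g(\overline x)$. But $g\circ\Phi^{-1}$ is not calm at $\overline y$, which contradicts the assumption and proves the claim.

Now let $f:=0$ on $S$ and $f(y):=-\|y-\overline y\|$ elsewhere. Then $0\in\partial^-f(\overline y)$, so there is a sponge $S'$ around $\overline x$ on which $f(\Phi(x))\geq-\frac c2\|x-\overline x\|$. By the claim, $S'\cap B(\overline x,\rho)\subseteq\Phi^{-1}(S)$.
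\end{proof}

\begin{remark}
The Fr\'echet subdifferential behaves differently. The stationarity condition
$$\liminf_{x\to\overline x}\frac{f(x)-f(\overline x)}{\|x-\overline x\|}\geq0$$
is preserved by every bi-Lipschitz bijection. Hence the nonisomorphic separable spaces of \cite{OpenAI, Tanaka} satisfy the Fr\'echet analogue of condition (b), while by Theorem \ref{opt} no bijection between them satisfies (b) itself.
\end{remark}

\end{document}
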